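\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Complexity of a Modified Dai--Liao Spectral Conjugate Gradient Method with and without Lipschitz Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case iteration complexity of the modified descent Dai--Liao spectral conjugate gradient method of Sahu, Sharma, Gautam and Reich. They proved that $\liminf\|\nabla f(x_n)\|=0$ under the strong Wolfe conditions, for a function with a bounded level set and a Lipschitz gradient. We show that the standard Wolfe conditions suffice, and that one may either drop the Lipschitz assumption or replace the bounded level set by a lower bound on $f$. If $r$ is the exponent in the modified secant condition, a gradient of norm less than $\eps$ is found in $O(\eps^{-2-r})$ iterations in the Lipschitz case and in $O(\eps^{-2/\mu-r})$ iterations in the $\mu$-H\"older case. We prove matching lower bounds for every $r>0$, every modulus of continuity and all Wolfe parameters, using functions of three variables whose level sets lie in a fixed ball. We also show that the lower limit cannot be replaced by a limit.
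\end{abstract}

\noindent\textbf{Keywords:} Dai--Liao method, modified secant condition, spectral conjugate gradient method, worst-case complexity

\section{Introduction}

Let $\la\cdot,\cdot\ra$ and $\|\cdot\|$ be the Euclidean inner product and norm of $\R^m$, and let $f:\R^m\to\R$ be continuous. We are concerned with line search methods for the problem
\[
\min_{x\in\R^m}f(x).
\]
Starting from $x_0$, such a method computes
\[
x_{n+1}=x_n+\alpha_nd_n\quad\text{for all }n\in\mathbb N_0,
\]
with a stepsize $\alpha_n>0$ and a descent direction $d_n$. Throughout, $f$ is continuously differentiable in a neighbourhood of the level set $C_0=\{x:f(x)\le f(x_0)\}$, and
\[
g_n=\nabla f(x_n),\qquad s_n=x_{n+1}-x_n,\qquad y_n=g_{n+1}-g_n.
\]
Given $0<\delta<\sigma<1$, the standard Wolfe conditions on $\alpha_n$ are
\begin{equation}\label{wolfe}
f(x_{n+1})\le f(x_n)+\delta\la g_n,s_n\ra,\qquad \la g_{n+1},d_n\ra\ge\sigma\la g_n,d_n\ra.
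\end{equation}
The strong Wolfe conditions also require $\la g_{n+1},d_n\ra\le-\sigma\la g_n,d_n\ra$.

Conjugate gradient (CG) methods, which go back to Hestenes and Stiefel \cite{HS}, take $d_0=-g_0$ and $d_{n+1}=-g_{n+1}+\beta_nd_n$. Dai and Liao \cite{DL} introduced the parameter
\[
\beta_n^{DL}=\frac{\la g_{n+1},y_n\ra-t\la g_{n+1},s_n\ra}{\la d_n,y_n\ra}.
\]
Adaptive choices of $t$ that guarantee descent were found by Hager and Zhang \cite{HZ} and by Dai and Kou \cite{DK}. Babaie-Kafaki and Ghanbari \cite{BG} placed both in a two-parameter family. In the spectral CG methods of Birgin and Mart\'inez \cite{BM}, the term $-g_{n+1}$ is multiplied by a further parameter $\theta_{n+1}$.

Methods of Hestenes--Stiefel type can fail on nonconvex functions, as the examples of Powell \cite{Powell} and Diao \cite{Diao} show. One remedy, due to Li and Fukushima \cite{LF} and carried over to CG methods by Zhou and Zhang \cite{ZZ}, is to replace $y_n$ by
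\begin{equation}\label{z}
z_n=y_n+\Big(\nu\|g_n\|^r+\max\Big\{0,-\frac{\la s_n,y_n\ra}{\|s_n\|^2}\Big\}\Big)s_n,
\end{equation}
where $\nu,r>0$. Faramarzi and Amini \cite{FA} used \eqref{z} in a spectral Dai--Kou method. Sahu, Sharma, Gautam and Reich \cite{SSGR} extended this to the family of \cite{BG} and called the resulting method MDDLSCG. Their main result \cite[Theorem 9]{SSGR} is that $\liminf_{n\to\infty}\|g_n\|=0$ under the strong Wolfe conditions and the following assumptions:
\begin{itemize}
\item[(A1)] $C_0$ is bounded.
\item[(A2)] $\nabla f$ is $L$-Lipschitz in a neighbourhood of $C_0$.
\end{itemize}
They give no estimate of the iteration count
\[
N(\eps)=\min\{n:\|g_n\|<\eps\}.
\]
Their bound on $\|d_n\|$, combined with Zoutendijk's condition \cite{Z}, would give $N(\eps)=O(\eps^{-4-4r})$.

Complexity bounds of order $\eps^{-2}$ are available for other CG methods, in which restart or safeguard tests control the direction; see Chan-Renous-Legoubin and Royer \cite{CR}, Neumaier et al.\ \cite{NKA}, Kimiaei and Babaie-Kafaki \cite{KB}, and Mohammad et al.\ \cite{MMMC}. Li, Ni and Zhang \cite{LNZ} designed another modified CG method for non-Lipschitz gradients. These results do not cover MDDLSCG, whose directions can become almost orthogonal to the gradient.

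The purpose of this paper is to find the exact worst-case behaviour of MDDLSCG itself. Put $\Delta=f(x_0)-\inf f$.
\begin{enumerate}
\item Under the standard Wolfe conditions, $\liminf\|g_n\|=0$ follows from (A1) alone, and also from (A2) together with $\Delta<\infty$. If $\nabla f$ has modulus of continuity $\omega$, then, for a constant $c>0$,
\[
N(\eps)=O\Big(\frac{\Delta}{\nu\eps^r\,\omega^{-1}(c\eps)^2}\Big)\quad\text{as }\eps\to0
\]
(Theorem \ref{upper}). In the Lipschitz case this is $O(L^2\Delta\nu^{-1}\eps^{-2-r})$.
\item Under (A1) and (A2) we have $\sum_n\|g_n\|^r\|g_{n+1}\|^2<\infty$ (Theorem \ref{series}).
\item The bound on $N(\eps)$ is attained, up to constants, for every $r>0$ and every $\omega$, in $\R^3$ and with level sets in a fixed ball. In the Lipschitz case it is thus sharp in each of $L$, $\Delta$, $\nu$ and $\eps$. Moreover, (A1) and (A2) do not imply $\|g_n\|\to0$ (Theorem \ref{lower}).
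\end{enumerate}
For the value $r=1$ used in the experiments of \cite{SSGR}, the worst case is therefore $\Theta(\eps^{-3})$. The upper bounds also allow $r=0$, where they give $O(\eps^{-2})$ without any restart.

Several ingredients come from earlier work. The observation that a short step improves the next direction is a quantitative form of Property~$(*)$ of Gilbert and Nocedal \cite{GN}. Cartis, Gould and Toint \cite{CGT} obtain slow examples by interpolating prescribed iterates, and Mascarenhas \cite{Mas} combines symmetric orbits with Whitney's extension theorem. Back-and-forth motion along nearly parallel lines is the mechanism of Powell's examples \cite{Powell}. The zigzag in Lemma \ref{block} is a perturbation of the angle-halving orbit in \cite{Diao}. The Cantor arrangement in Lemma \ref{stage} follows the idea of Whitney \cite{Wh}, which was applied to subgradient methods in \cite{RZ}.

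\section{Preliminaries}

This section collects the facts on moduli of continuity and interpolation that we need. A \emph{modulus} is a continuous, increasing, concave bijection $\omega$ of $[0,\infty)$ onto itself. By concavity,
\begin{equation}\label{conc}
\omega(bt)\ge b\,\omega(t)\quad\text{for all }b\in[0,1],\ t\ge0.
\end{equation}
A map $G$ has modulus $\omega$ on a set if $\|G(x)-G(x')\|\le\omega(\|x-x'\|)$ on that set.

\begin{lemma}\label{mod}
A continuous map $G$ on a compact subset of $\R^m$ has a modulus.
\end{lemma}

\begin{proof}
Since $G$ is bounded and uniformly continuous, for each $\eps>0$ there is $L_\eps\ge0$ with $\|G(x)-G(x')\|\le\eps+L_\eps\|x-x'\|$. Take $\omega(t)=t+\inf_{\eps>0}(\eps+L_\eps t)$.
\end{proof}

A family of triples $(x_i,f_i,g_i)\in\R^3\times\R\times\R^3$ is \emph{$(\omega,A)$-compatible} if, for all $i,j$ and with $t=\|x_i-x_j\|$,
\begin{equation}\label{comp}
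\|g_i-g_j\|\le A\omega(t),\qquad |f_j-f_i-\la g_i,x_j-x_i\ra|\le At\omega(t).
\end{equation}

\begin{lemma}[Whitney--Glaeser theorem; \cite{Gl}, see also \cite{AM}]\label{WG}
There is an absolute constant $C$ with the following property. For every modulus $\omega$ and every $(\omega,A)$-compatible family there is $F\in C^1(\R^3)$ such that $F(x_i)=f_i$ and $\nabla F(x_i)=g_i$ for all $i$, and $\nabla F$ has modulus $CA\omega$.
\end{lemma}

\begin{lemma}\label{cut}
Let an $(\omega,A)$-compatible family, with $A\ge1$, satisfy $\|g_0\|\le\omega(R)$ and $\|x_i-x_0\|\le3R$ for all $i$. Regard $\R^3$ as a subspace of $\R^m$, $m\ge3$. Then the family is interpolated by some $f\in C^1(\R^m)$ such that $\nabla f$ has modulus $CA\omega$ on $\R^m$, $\Delta\le CAR\omega(R)$ and $C_0\subset B(x_0,5R)$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
We may assume $f_0=0$. Take $F$ from Lemma \ref{WG} and compose it with the orthogonal projection onto $\R^3$. On $B(x_0,6R)$ we have $\|\nabla F\|\le CA\omega(R)$ and $|F|\le CAR\omega(R)$. Let $\chi:\R^m\to[0,1]$ be smooth, equal to $1$ on $B(x_0,4R)$ and supported in $B(x_0,5R)$, with $\|\nabla\chi\|\le C/R$ and $\|\nabla^2\chi\|\le C/R^2$. Put
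\[
f=\chi F+(1-\chi)R\omega(R).
\]
This function interpolates the family and has the stated bounds on $\Delta$ and $C_0$. Its gradient is $\chi\nabla F+(F-R\omega(R))\nabla\chi$. Over a distance $t\le R$ the gradient changes by at most $CA(\omega(t)+t\omega(R)/R)$, and over a distance $t>R$ by at most $CA\omega(R)$. By \eqref{conc}, both quantities are at most a constant times $A\omega(t)$.
\end{proof}

\section{The modified descent Dai--Liao spectral conjugate gradient method and its complexity analysis}

In this section we recall the method of \cite{SSGR} and prove the upper bounds. We allow any $r\ge0$ here. The search direction is
\begin{equation}\label{dir}
d_{n+1}=-\theta_{n+1}g_{n+1}+\frac{\la g_{n+1},z_n\ra-t_n^{p,q}\la g_{n+1},s_n\ra}{\la d_n,z_n\ra}\,d_n,
\end{equation}
where
\[
t_n^{p,q}=p\frac{\|z_n\|^2}{\la s_n,z_n\ra}-q\frac{\la s_n,z_n\ra}{\|s_n\|^2}.
\]
The choice $(p,q)=(1,0)$ gives the conjugate parameter of \cite{FA}. In \cite{SSGR} one has $p>\frac14>q$, and the candidate for $\theta_{n+1}$ is either
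\begin{equation}\label{rules}
1-(t_n^{p,q}-1)\frac{\la s_n,g_{n+1}\ra}{\la z_n,g_{n+1}\ra}
\qquad\text{or}\qquad
1-t_n^{p,q}\frac{\la s_n,g_{n+1}\ra}{\la z_n,g_{n+1}\ra}.
\end{equation}
The candidate is accepted if it lies in $[\frac1{4p}+|q|+\eta,\tau]$, where $\eta,\tau>0$. In all other cases, among which we count a vanishing denominator, $\theta_{n+1}=1$. We only assume that $p>0$ and
\begin{equation}\label{theta}
\max\Big\{\frac1{4p},\,1-p+q\Big\}<\underline\theta\le\theta_n\le\overline\theta\quad\text{for all }n\in\mathbb N.
\end{equation}
Since $p+\frac1{4p}\ge1$, both rules of \cite{SSGR} satisfy \eqref{theta} with $\underline\theta=\min\{1,\frac1{4p}+|q|+\eta\}$ and $\overline\theta=\max\{1,\tau\}$.

We describe a step by its unit direction, slope and length:
\[
u_n=\frac{d_n}{\|d_n\|},\qquad a_n=-\la g_n,u_n\ra,\qquad \ell_n=\|s_n\|.
\]
The following angle estimate holds for any line search.

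\begin{proposition}\label{angle}
There is $\kappa\in(0,1]$, depending only on $p,q,\underline\theta,\overline\theta$, such that
\[
a_{n+1}\ge\kappa\|g_{n+1}\|\frac{\la s_n,z_n\ra}{\|s_n\|\|z_n\|}
\]
whenever $g_{n+1}\ne0$ and $\la s_n,z_n\ra>0$.
\end{proposition}

\begin{proof}
For fixed $s_n$, $z_n$ and $\theta_{n+1}$, the direction \eqref{dir} is linear in $g_{n+1}$, so we may assume $\|g_{n+1}\|=1$. Write $g_{n+1}=\xi u_n+w$ and $z_n=\la u_n,z_n\ra(u_n+v)$ with $v,w\perp u_n$, and put $T=\|v\|$. The fraction in the statement equals $(1+T^2)^{-1/2}$, and
\[
d_{n+1}=-\theta_{n+1}g_{n+1}+\big((1-p+q)\xi+\la w,v\ra-pT^2\xi\big)u_n.
\]
Hence
\[
-\la g_{n+1},d_{n+1}\ra\ge(\underline\theta-1+p-q)\xi^2+\big[\underline\theta\|w\|^2-\|w\|\,T|\xi|+p(T\xi)^2\big].
\]
By \eqref{theta}, the right-hand side is a positive definite quadratic form in $(\xi,\|w\|,T|\xi|)$. It is therefore at least $\kappa_0(1+T^2\xi^2)$ for some constant $\kappa_0>0$. Since $T|\xi|\le1+T^2\xi^2$, we also have
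\[
\|d_{n+1}\|\le\overline\theta+|1-p+q|+T+pT^2|\xi|\le M\sqrt{1+T^2}\,(1+T^2\xi^2),
\]
where $M=\overline\theta+|1-p+q|+1+p$. Take $\kappa=\min\{1,\kappa_0/M\}$.
\end{proof}

The algorithm is that of \cite{SSGR}, with a larger set of admissible stepsizes.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 1} (MDDLSCG with standard Wolfe steps)\\[2pt]
\textbf{Step 0:} Choose $x_0\in\R^m$. Put $d_0=-g_0$ and $n=0$.\\
\textbf{Step 1:} Terminate if $g_n=0$.\\
\textbf{Step 2:} Choose any $\alpha_n>0$ for which $x_{n+1}=x_n+\alpha_nd_n$ satisfies \eqref{wolfe}.\\
\textbf{Step 3:} Form $d_{n+1}$ from \eqref{z} and \eqref{dir}, with $\theta_{n+1}$ as in \eqref{theta}.\\
\textbf{Step 4:} Increase $n$ by one and go to Step 1.}}
\end{center}

\begin{remark}\label{well}
Suppose that $\Delta<\infty$ and $a_n>0$. Then a Wolfe step exists, and \eqref{wolfe} gives
\begin{equation}\label{curv}
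\|y_n\|\ge\la y_n,u_n\ra\ge(1-\sigma)a_n>0.
\end{equation}
Thus $z_n=y_n+\nu\|g_n\|^rs_n$, and Proposition \ref{angle} gives $a_{n+1}>0$ unless $g_{n+1}=0$. By induction the algorithm is well defined, its iterates lie in $C_0$, and
\begin{equation}\label{budget}
\sum_na_n\ell_n\le\Delta/\delta.
\end{equation}
Statements about limits and series below refer to runs that do not terminate.
\end{remark}

\begin{lemma}\label{two}
If $g_{n+1}\neq0$, then
\begin{align}
a_{n+1}&\ge\kappa(1-\sigma)\frac{\|g_{n+1}\|}{\|y_n\|}\,a_n,\label{short}\\
a_{n+1}&\ge\kappa\|g_{n+1}\|\frac{\nu\|g_n\|^r}{\nu\|g_n\|^r+\|y_n\|/\ell_n}.\label{long}
\end{align}
\end{lemma}

\begin{proof}
Adding a positive multiple of $s_n$ to $y_n$ does not increase its angle with $s_n$. The fraction in Proposition \ref{angle} is therefore at least $\la y_n,u_n\ra/\|y_n\|$, and \eqref{short} follows from \eqref{curv}. For \eqref{long}, use $\la u_n,z_n\ra\ge\nu\|g_n\|^r\ell_n$ and $\|z_n\|\le\nu\|g_n\|^r\ell_n+\|y_n\|$.
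\end{proof}

We can now bound the number of iterations. The idea is that a short step doubles the slope, so the next long step produces enough decrease to pay for all the short steps before it.

\begin{theorem}\label{upper}
Suppose that $\Delta<\infty$ and that $\nabla f$ has modulus $\omega$ on $C_0$. For $\eps>0$ put
\[
\kappa_1=\frac{\kappa(1-\sigma)}2,\qquad
\ell=\min\Big\{\omega^{-1}(\kappa_1\eps),\ \frac{\kappa_1\eps^{1-r}}{\nu}\Big\}.
\]
Then every run of Algorithm 1 satisfies
\begin{equation}\label{main}
N(\eps)\le\frac{\Delta}{\delta\nu\eps^r\ell^2}+\log_2\frac{\eps^{1-r}}{\nu\ell}.
\end{equation}
In particular, $\liminf_{n\to\infty}\|g_n\|=0$ under {\rm(A1)} alone, and also under {\rm(A2)} if $f$ is bounded below.
\end{theorem}

\begin{proof}
Put $a=\nu\eps^r\ell$, so that $a\le\kappa_1\eps$. Suppose that $\|g_n\|\ge\eps$ for $0\le n<N$. Call step $n$ \emph{short} if $\ell_n<\ell$ and \emph{long} otherwise.

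Let $n\le N-2$. If step $n$ is short, then $\|y_n\|\le\kappa_1\eps$, and \eqref{short} gives $a_{n+1}\ge2a_n$. If it is long, then $\|y_n\|/\ell_n\le\omega(\ell)/\ell\le\kappa_1\eps/\ell$ by \eqref{conc}, and \eqref{long} gives
\[
a_{n+1}\ge\kappa\eps\frac a{a+\kappa_1\eps}\ge\frac{\kappa}{2\kappa_1}a\ge a.
\]
As $a_0=\|g_0\|\ge a$, it follows that $a_n\ge a$ for all $n<N$.

Divide the steps $0,\dots,N-1$ into consecutive groups by cutting after each long step. If a group consists of $j-1$ short steps and one long step $n$, then $a_n\ell_n\ge2^{j-1}a\ell\ge ja\ell$. By \eqref{budget}, these groups contain at most $\Delta/(\delta a\ell)$ steps in total. There may also be a final group of $j$ short steps. In that case \eqref{curv} gives
\[
2^{j-1}a\le a_{N-1}\le\frac{\kappa_1\eps}{1-\sigma}\le\frac\eps2,
\]
so $j\le\log_2(\eps/a)$. This proves \eqref{main}.

Under (A1) the set $C_0$ is compact, so $\Delta<\infty$ and Lemma \ref{mod} supplies $\omega$. Under (A2) take $\omega(t)=Lt$.
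\end{proof}

By \eqref{conc}, $\omega^{-1}(\eps)=O(\eps)$ as $\eps\to0$. Hence $\ell=\omega^{-1}(\kappa_1\eps)$ when $r>0$ and $\eps$ is small. For $\omega(t)=Lt^\mu$ with $0<\mu\le1$, the bound is then $O(L^{2/\mu}\Delta\nu^{-1}\eps^{-2/\mu-r})$.

In the Lipschitz case the same argument strengthens Zoutendijk's condition $\sum a_n^2<\infty$.

\begin{theorem}\label{series}
Suppose that $\Delta<\infty$ and that {\rm(A2)} holds. Then every run of Algorithm 1 satisfies
\[
\kappa\sum_{n=0}^\infty\frac{\nu\|g_n\|^r\|g_{n+1}\|^2}{L+\nu\|g_n\|^r}\le\sum_{n=0}^\infty a_n\|g_n\|\le\frac{16L\Delta}{\kappa\delta(1-\sigma)}.
\]
Consequently,
\[
\sum_{n=0}^\infty\min\{\|g_n\|,\|g_{n+1}\|\}^{2+r}<\infty
\qquad\text{and}\qquad
\min_{k\le n}\|g_k\|=o\big(n^{-1/(2+r)}\big).
\]
If {\rm(A1)} also holds, then $\sum_n\|g_n\|^r\|g_{n+1}\|^2<\infty$.
\end{theorem}

\begin{proof}
The first inequality follows from \eqref{long}. For the second, now call step $n$ short if $8L\ell_n<\kappa(1-\sigma)\|g_n\|$. For such a step $\|g_{n+1}\|\ge\|g_n\|/2$, so \eqref{short} gives
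\[
a_{n+1}\ge4a_n,\qquad a_{n+1}\|g_{n+1}\|\ge2a_n\|g_n\|.
\]
By \eqref{curv} and \eqref{budget}, $(1-\sigma)a_n^2\le La_n\ell_n\le L\Delta/\delta$. Thus $\{a_n\}$ is bounded, and every string of short steps is followed by a long step $n$. The sum of $a_j\|g_j\|$ over the string and this long step is at most
\[
2a_n\|g_n\|\le\frac{16L}{\kappa(1-\sigma)}a_n\ell_n.
\]
Summing over the long steps and using \eqref{budget} proves the second inequality.

Put $\gamma_n=\min\{\|g_n\|,\|g_{n+1}\|\}$. We obtain $\sum\gamma_n^{2+r}/(L+\nu\gamma_n^r)<\infty$, so $\gamma_n\to0$ and $\sum\gamma_n^{2+r}<\infty$. The sequence $\min_{k\le n}\|g_k\|^{2+r}$ is then nonincreasing and summable, hence $o(1/n)$. Finally, under (A1) the gradients are bounded, which gives the last assertion.
\end{proof}

\section{Worst-case examples}

In this section we show that the preceding results are sharp. We assume $r>0$ and
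\begin{equation}\label{one}
\theta_{n+1}=1\quad\text{whenever}\quad\la g_{n+1},s_n\ra=0,
\end{equation}
which is true for both rules \eqref{rules}. Every step that we construct satisfies
\[
\la g_{n+1},d_n\ra=0,\qquad f(x_{n+1})\le f(x_n)+\la g_n,s_n\ra.
\]
It is therefore a strong Wolfe step for all $0<\delta<\sigma<1$ simultaneously, and the examples apply to the algorithm exactly as stated in \cite{SSGR}.

Below, $c$ and $C$ denote positive constants that depend only on $r$ and may change from line to line. The threshold for ``sufficiently small $\eps$'' may also depend on $\nu$ and $\omega$. We write $e_1,e_2,e_3$ for the standard basis of $\R^3$.

\medskip\noindent\textbf{Chains.}
We first prescribe the iterates and only afterwards define the function. A \emph{state} is a quadruple $(x_n,f_n,g_n,d_n)$, with $f_n\in\R$ and the other entries in $\R^3$, such that $\la g_n,d_n\ra=-\|g_n\|^2<0$. We define $u_n$ and $a_n$ as before, and $g_n^\perp$ is the component of $g_n$ orthogonal to $u_n$. Up to an isometry and the value of $f_n$, a state is determined by $\|g_n\|$ and $a_n$.

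For $\lambda>0$, a \emph{$\lambda$-chain} is a finite or infinite sequence of states such that, for some $\ell_n>0$,
\begin{gather}
x_{n+1}=x_n+\ell_nu_n,\qquad \la g_{n+1},u_n\ra=0,\qquad f_{n+1}\le f_n-a_n\ell_n,\label{ch1}\\
d_{n+1}=-g_{n+1}+\frac{\la g_{n+1},g_{n+1}-g_n\ra}{a_n+\lambda\|g_n\|^r\ell_n}\,u_n.\label{ch2}
\end{gather}
A chain is extended by choosing $\ell_n$ and a nonzero $g_{n+1}\perp u_n$. Unless stated otherwise, we then set $f_{n+1}=f_n-a_n\ell_n$. The \emph{drop} of a chain is the total decrease of $f_n$.

When $g_{n+1}\perp u_n$, formula \eqref{dir} reduces, by \eqref{one}, to \eqref{ch2} with $\lambda=\nu$. Hence a $\nu$-chain that starts with $d_0=-g_0$ is a run, or the beginning of a run, of Algorithm 1 on any function that interpolates it.

An \emph{$\eps$-restart} is a state with $d_n=-g_n$ and $\|g_n\|=\eps$. If $\|g_n^\perp\|\ge\eps$, then the plane $u_n^\perp$ contains a vector $g_{n+1}$ with $\|g_{n+1}\|=\eps$ and $\la g_{n+1},g_n\ra=\eps^2$. With this choice, \eqref{ch2} produces an $\eps$-restart \emph{whatever the length $\ell_n$}. We call such a step a \emph{jump}.

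We also use definition \eqref{comp} with $\omega_0(t)=\min\{1,t\}$. For two states with gradient norms at most $C$, these inequalities hold with a constant $A$ as soon as
\begin{equation}\label{sep}
\|x_i-x_j\|\ge c\qquad\text{and}\qquad|f_i-f_j|\le C\|x_i-x_j\|.
\end{equation}

\medskip\noindent\textbf{A slowly drifting loop.}
The core of the construction is a chain that moves back and forth with steps of length of order one, while it drifts and descends at a rate of order $\lambda$.

\begin{lemma}\label{loop}
For all sufficiently small $\lambda>0$ there is an infinite $(\omega_0,C)$-compatible $\lambda$-chain such that
\begin{itemize}
\item[(i)] $\|g_j^\perp\|\ge1$ and $\|g_j\|\le C$ for all $j\ge0$;
\item[(ii)] $\la x_j-x_0,e_1\ra\ge0$ and $\|x_j-x_0\|\le C(1+\lambda j)$ for all $j\ge0$;
\item[(iii)] $\|g_0\|=\sqrt{5/2}+O(\lambda)$, $u_0=e_1+O(\lambda)$ and $c\lambda\le a_0\le C\lambda$.
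\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: numerical data.}
Let $k$ be even, $K=k+1$, $\rho\in[5/6,1)$ and $H=\sqrt{3/2}$. Put
\[
H_j=(-1)^jH,\quad w_j=\rho^j\quad(0\le j<k),\qquad H_k=-3H,\quad w_k=\frac{1-\rho^k}{3(1+\rho)},
\]
and extend these to $j\in\mathbb Z$ by $H_{j+K}=-H_j$ and $w_{j+K}=-w_j$. Note that $\sum_{j=0}^kw_jH_j=0$. Define $P_j$ and $Q_j$ by
\[
P_j-P_{j-1}=w_j,\qquad Q_j-Q_{j-1}=w_jH_j,\qquad P_{-1}=-\tfrac12\sum_{j=0}^kw_j,\qquad Q_{-1}=0.
\]
Then $P_{j+K}=-P_j$ and $Q_{j+K}=Q_j$. For $0\le j\le k$ put
\begin{align*}
T_j&=w_{j+1}H_{j+1}(H_{j+1}-H_j)-w_j(1+H_j^2),& U_j&=P_j-w_j(1+H_j^2),\\
\bar\zeta_j&=T_j(1+H_j^2)^{-r/2},& \xi_j&=\sum_{i=0}^{j-1}\bar\zeta_i-\tfrac12\sum_{i=0}^k\bar\zeta_i.
\end{align*}
We claim that $k$ and $\rho$ can be fixed, depending only on $r$, so that
\begin{equation}\label{data}
\bar\zeta_j>0,\qquad \xi_i+\xi_j\ne0\quad(0\le i,j\le k),\qquad \sum_{j=0}^k\bar\zeta_jU_j>0.
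\end{equation}
Direct substitution gives
\[
T_j=\rho^j\big(3\rho-\tfrac52\big)\quad(j\le k-2),\qquad T_{k-1}=9w_k-\tfrac52\rho^{k-1},\qquad T_k=3-\tfrac{29}2w_k.
\]
First let $\rho=5/6$, so that $T_j=0$ for $j\le k-2$. As $k\to\infty$ we have $w_k\to\frac2{11}$ and $P_k\to\frac{34}{11}$, and therefore
\[
T_{k-1}\to\tfrac{18}{11},\qquad T_k\to\tfrac4{11},\qquad U_{k-1}\to\tfrac{32}{11},\qquad U_k\to\tfrac5{11}.
\]
Fix an even $k$ with $T_{k-1}>T_k>0$ and $U_{k-1},U_k>0$. Since $|H_k|>|H_{k-1}|$, we have $\bar\zeta_{k-1}>\bar\zeta_k>0$, and the third condition in \eqref{data} holds. The second holds because $\xi_i+\xi_j$ is one of $-\bar\zeta_{k-1}-\bar\zeta_k$, $-\bar\zeta_k$ and $\bar\zeta_{k-1}-\bar\zeta_k$. A small increase of $\rho$ preserves these properties and makes all the $T_j$ positive. This proves the claim.

By \eqref{data}, the $2K$ numbers $\pm\xi_0,\dots,\pm\xi_k$ are distinct, and $\xi_0$ is the smallest of them.

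\emph{Step 2: directions and gradients.}
Put
\[
G_j=(0,1,H_j),\qquad v_j=(1,-\lambda P_j,-\lambda Q_j),\qquad d_j=\frac{v_j}{\lambda w_j},
\]
and let $g_j=G_j+O(\lambda)$ be the orthogonal projection of $G_j$ onto $v_{j-1}^\perp$. Since $v_j-v_{j-1}=-\lambda w_jG_j$,
\begin{equation}\label{gv}
\la g_j,v_j\ra=-\lambda w_j\|g_j\|^2,\qquad
\la g_j,v_{j+1}\ra=-\lambda w_j\|g_j\|^2-\lambda w_{j+1}\la g_j,G_{j+1}\ra.
\end{equation}
In particular, $\la g_j,d_j\ra=-\|g_j\|^2$ and $a_j=\lambda|w_j|\|g_j\|^2/\|v_j\|$. This gives (i) and (iii).

Define $s_j=\zeta_jv_j$, where
\[
\zeta_j=\frac{w_{j+1}\big(\|g_{j+1}\|^2-\la g_j,G_{j+1}\ra\big)-w_j\|g_j\|^2}{\|g_j\|^r\la v_j,v_{j+1}\ra}.
\]
With $S=\operatorname{diag}(-1,1,-1)$ we have $G_{j+K}=SG_j$ and $v_{j+K}=-Sv_j$. It follows that
\[
g_{j+K}=Sg_j,\qquad \zeta_{j+K}=-\zeta_j,\qquad s_{j+K}=Ss_j.
\]
For $0\le j\le k$ we have $\zeta_j=\bar\zeta_j+O(\lambda)>0$. Hence $w_j\zeta_j>0$ for all $j$, so $s_j=\ell_ju_j$ with $\ell_j>0$.

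The vector $d_{j+1}$ lies in $\operatorname{span}\{v_j,G_{j+1}\}=\operatorname{span}\{u_j,g_{j+1}\}$. As $g_{j+1}\perp u_j$ and $\la g_{j+1},d_{j+1}\ra=-\|g_{j+1}\|^2$, it has the form $-g_{j+1}+bu_j$. By \eqref{gv} and the definition of $\zeta_j$,
\[
\big\la g_{j+1}-g_j+\lambda\|g_j\|^rs_j,\ d_{j+1}\big\ra=0.
\]
Solving this equation for $b$ gives \eqref{ch2}.

\emph{Step 3: points and values.}
The second coordinate of $s_0+\dots+s_k$ is $-W$, where $W=\lambda\sum_{j=0}^k\zeta_jP_j=O(\lambda)$. For small $\lambda$, the third condition in \eqref{data} gives
\[
W>\lambda\sum_{j=0}^k\zeta_jw_j\|g_j\|^2=\sum_{j=0}^ka_j\ell_j\ge c\lambda.
\]
Put $\vartheta=W/\sum_{j=0}^ka_j\ell_j>1$, $x_{j+1}=x_j+s_j$ and $f_{j+1}=f_j-\vartheta a_j\ell_j$. Then \eqref{ch1} holds. Since $I-S=\operatorname{diag}(2,0,2)$, we can choose $x_0$ so that $x_K=Sx_0-We_2$. Then, for all $j$,
\[
x_{j+K}=Sx_j-We_2,\qquad x_{j+2K}=x_j-2We_2,\qquad f_{j+K}=f_j-W.
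\]
For $0\le j\le k$, the first coordinates of $x_j$ and $x_{j+K}$ are $\xi_j+O(\lambda)$ and $-\xi_j+O(\lambda)$. This proves (ii).

\emph{Step 4: compatibility.}
Let $i\ne j$ and $t=\|x_i-x_j\|$. If $i\not\equiv j\pmod{2K}$, then the first coordinates show that $t\ge c$. The sequence $f_j-\la x_j,e_2\ra$ is $K$-periodic with oscillation $O(\lambda)$, so $|f_i-f_j|\le t+O(\lambda)$. Thus \eqref{sep} holds.

If $i\equiv j\pmod{2K}$, then $g_i=g_j$, $x_j-x_i=(f_j-f_i)e_2$ and $t\ge2W\ge c\lambda$. Therefore
\[
|f_j-f_i-\la g_i,x_j-x_i\ra|=t\,|1-\la g_i,e_2\ra|\le C\lambda t\le Ct\omega_0(t).\qedhere
\]
\end{proof}

\medskip\noindent\textbf{Entering and leaving the loop.}
For a modulus $\omega$, put
\[
E(\eps)=\nu\eps^r\omega^{-1}(\eps)^2.
\]

\begin{lemma}\label{block}
Let $\eps$ be sufficiently small and $h\ge\eps^{0.95}$. Given an $\eps$-restart and a unit vector $u$, there is a finite $(\omega,C)$-compatible $\nu$-chain starting at that state such that
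\begin{itemize}
\item[(i)] it has at least $\eps h/E(\eps)$ steps, and $\eps\le\|g_n\|\le C\eps$ throughout;
\item[(ii)] its diameter is at most $C_1h$ and its drop is at most $C\eps h$, where $C_1=C_1(r)$;
\item[(iii)] its last state has unit direction $u$ and satisfies $\|g^\perp\|\ge\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: scaling.}
Put $\ell=\omega^{-1}(\eps)$, $\lambda=\nu\eps^{r-1}\ell$ and $\Lambda=h/\ell$. Since $\ell=O(\eps)$, we have $\lambda\to0$ and $\ell\log(1/\lambda)=O(\eps\log(1/\eps))$ as $\eps\to0$. Hence $\Lambda\ge\log(1/\lambda)\ge1$ for small $\eps$.

The map $(x,f,g,d)\mapsto(\ell x,\eps\ell f,\eps g,\eps d)$ takes $\lambda$-chains to $\nu$-chains. It takes $(\omega_0,C)$-compatible chains to $(\omega,C)$-compatible ones, because $\eps\omega_0(t/\ell)\le\omega(t)$ by \eqref{conc}. Also, $\Lambda/\lambda=\eps h/E(\eps)$. So it suffices to build an $(\omega_0,C)$-compatible $\lambda$-chain from a given $1$-restart, with at least $\Lambda/\lambda$ steps, gradient norms in $[1,C]$, diameter and drop at most $C\Lambda$, and a last state with direction $u$ and $\|g^\perp\|\ge1$.

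\emph{Step 2: a zigzag into the loop.}
Let $\gamma$ be the gradient norm of the first state in Lemma \ref{loop}, and write its slope as $\gamma\sin\phi_*$ with $0<\phi_*<\pi/2$. Then $\ell_*=\tan\phi_*/(\lambda\gamma^{r-1})$ lies in $[c,C]$.

Starting from a $1$-restart, we build a planar chain with $\ell_0=1$ and $\|g_n\|=\gamma$ for $n\ge1$. Let $\phi_n$ be the angle between $u_{n-1}$ and $u_n$. For $n\ge1$, of the two possible vectors $g_{n+1}\perp u_n$ we take the one with $\la g_{n+1},g_n\ra=-\gamma^2\cos\phi_n$. By \eqref{ch2} the angles are acute, $a_n=\gamma\sin\phi_n$ for $n\ge1$, and
\begin{equation}\label{zig}
\tan\phi_1=\frac{1+\lambda}\gamma,\qquad
\tan\phi_{n+1}=\frac{\sin\phi_n+(\ell_n/\ell_*)\tan\phi_*}{1+\cos\phi_n}.
\end{equation}
As long as we take $\ell_n=\ell_*/4$, we have $\tan\phi_{n+1}\le\frac12\tan\phi_n+\frac14\tan\phi_*$, and so
\[
\tan\phi_n\le2^{1-n}\tan\phi_1+\tfrac12\tan\phi_*.
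\]
Thus $\phi_M\le\phi_*$ for some $M\le C\log(1/\lambda)$. By \eqref{zig}, the choice $\ell_M=\ell_*$ gives $\phi_{M+1}\le\phi_*$, and $\ell_M=2\ell_*$ gives $\phi_{M+1}\ge\phi_*$. Choose $\ell_M\in[\ell_*,2\ell_*]$ with $\phi_{M+1}=\phi_*$.

After an isometry and a shift of the values, the last state of the zigzag is the first state of the loop. Denote its position by $\bar x$. Follow the loop for $\lceil\Lambda/\lambda\rceil$ steps.

For small $\lambda$,
\[
\sum_{n=1}^{M+1}\phi_n\le\frac2{\sqrt{5/2}}+O\big(\lambda\log(1/\lambda)\big)<1.3<\frac\pi2.
\]
The last direction of the zigzag is $e_1+O(\lambda)$. So each zigzag step increases the first coordinate by at least $c$, while its length and drop are at most $C$. Hence \eqref{sep} holds for any two zigzag points.

Now let $x_i\ne\bar x$ be a zigzag point and $x_j$ a loop point. By Lemma \ref{loop}(ii),
\[
\|x_i-x_j\|\ge\la\bar x-x_i,e_1\ra\ge c\max\{1,\|x_i-\bar x\|\}.
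\]
The loop is compatible and has bounded gradients, so
\[
|f_i-f_j|\le C\|x_i-\bar x\|+C\|\bar x-x_j\|\le C\|x_i-x_j\|.
\]
Again \eqref{sep} holds. The chain built so far is therefore $(\omega_0,C)$-compatible, with diameter and drop at most $D=C\Lambda\ge1$. We move it so that it starts at the given state.

\emph{Step 3: turning.}
Consider a $1$-restart with gradient $v$, and a unit vector $e\perp v$. Take a step of length $1$ with new gradient $g=\sqrt{2(1+\lambda)}\,e$. By \eqref{ch2}, the new direction is $d=-g-2v$. Since $\frac14+\frac1{2(1+\lambda)}<1$, there is a unit vector $v'$ with $\la v',v\ra=-\frac12$ and $\la v',g\ra=1$. Then $v'\perp d$. Hence $\|g^\perp\|\ge1$, and a jump of any length leads to a $1$-restart with gradient $v'$.

Call these two steps a \emph{turn}. By rotating about $v$, we can obtain any $v'$ at angle $2\pi/3$ from $v$. Two turns therefore reach any unit vector within angle $2\pi/3$ of $v$, and three turns reach any unit vector.

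Leave the loop by a jump of length $10D$ to a $1$-restart. Make three turns with jump lengths $10^2D$, $10^3D$ and $10^4D$, and then the first step of a fourth turn. The orthonormal pair $(v,e)$ of the fourth turn is arbitrary, so we can make the final unit direction equal to $u$.

The eight new points form four pairs. Within a pair, the distance and the drop both equal $1$. Before the jump of length $10^iD$ the chain has diameter at most $2\cdot10^{i-1}D$, so each pair is at distance at least $D$ from all earlier points. The total drop and the diameter are at most $CD$. Thus \eqref{sep} holds whenever a new point is involved.
\end{proof}

We call this chain an \emph{$(\eps,h)$-block}. A block starting at $x$ can be \emph{aimed} at any point $o\ne x$, as follows. Take $u=(o-x)/\|o-x\|$ and append a jump of length $\|o-x\|$. This jump has drop at most $C\eps\|o-x\|$, lands within $C_1h$ of $o$, and ends in an $\eps'$-restart for any chosen $\eps'\le\eps$.

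\medskip\noindent\textbf{Packing blocks into a ball.}
One block of bounded size has drop only $O(\eps)$. To obtain a drop of order one inside a fixed ball, we place many blocks on a Cantor set.

\begin{lemma}\label{stage}
Let $\eps$ be sufficiently small and $\eps^{0.01}\le R\le\eps^{-0.01}$. Then $\eps\le\omega(R)$, and any $\eps$-restart at a point $x_0$ starts a finite $(\omega,C)$-compatible $\nu$-chain such that
\begin{itemize}
\item[(i)] it has at least $cR\omega(R)/E(\eps)$ steps, and $\eps\le\|g_n\|\le C\eps$ throughout;
\item[(ii)] it stays within $3R$ of $x_0$, and its drop is at most $CR\omega(R)$;
\item[(iii)] it ends with a block that can be aimed, with error at most $R/20$, at any prescribed point farther than $3R$ from $x_0$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{conc}, $\omega(1)\eps^{0.01}\le\omega(R)\le\omega(1)\eps^{-0.01}$. So for small $\eps$ there is an integer $J\ge1$ with
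\[
3^J\eps\le\omega(R)<3^{J+1}\eps.
\]
Put $b=3/8$ and $h=Rb^J/(20C_1)$. Since $b>3^{-0.9}$, for small $\eps$ we have
\[
h\ge\frac R{20C_1}\Big(\frac\eps{\omega(R)}\Big)^{0.9}\ge\eps^{0.95}.
\]
To each word $\iota=(\iota_0,\dots,\iota_{J-1})$ with letters in $\{0,1\}^3$, assign the site
\[
o_\iota=x_0+R\sum_{i=0}^{J-1}b^i\iota_i.
\]
Order the $8^J$ words lexicographically, beginning with the zero word. Run one $(\eps,h)$-block for each site. Aim each block except the last at the next site, with the jump ending in an $\eps$-restart.

Every block starts within $C_1h$ of its site and stays within $2C_1h=Rb^J/10$ of it. If two words first differ at position $i$, then the distance between their sites lies between $\frac25Rb^i$ and $\frac{8\sqrt3}5Rb^i$. The distance $t$ between points of the corresponding blocks thus satisfies
\begin{equation}\label{dist}
\tfrac15Rb^i\le t\le3Rb^i.
\end{equation}
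The number of steps is at least $8^J\eps h/E(\eps)=3^J\eps R/(20C_1E(\eps))$, which gives (i). Assertion (iii) holds because $C_1h\le R/20$.

The words with a given prefix of length $i$ are consecutive. The corresponding part of the chain has $8^{J-i}$ blocks and, for each $j=i,\dots,J-1$, it has $7\cdot8^{j-i}$ jumps of length at most $3Rb^j$. Since $8b=3$ and $b^2>1/8$, its drop is at most
\begin{equation}\label{drop}
C\eps R\sum_{j=i}^J8^{j-i}b^j\le C\eps R\,3^J8^{-i}\le CR\omega(R)b^{2i}.
\end{equation}
The case $i=0$, together with \eqref{dist}, gives (ii).

It remains to check \eqref{comp} for points in different blocks. Suppose that their words first differ at position $i$. By \eqref{dist} and \eqref{conc}, $\omega(t)\ge b^i\omega(R)/5$. Hence, by \eqref{drop}, their values differ by at most $Ct\omega(t)$. Since $b>1/3$, their gradients have norm at most $C\eps\le C3^{-J}\omega(R)\le C\omega(t)$. Both inequalities in \eqref{comp} follow.
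\end{proof}

We are now ready to prove the lower bounds.

\begin{theorem}\label{lower}
Let $m\ge3$ and $r,\nu>0$, and suppose that \eqref{one} holds. The following statements hold for Algorithm 1 with strong Wolfe steps and any $0<\delta<\sigma<1$.
\begin{itemize}
\item[(a)] There is $C=C(r)$ with the following property. For every modulus $\omega$, every $R>0$ and all sufficiently small $\eps$, there are $f\in C^1(\R^m)$ and $x_0$ such that $\nabla f$ has modulus $\omega$ on $\R^m$, $C_0\subset B(x_0,5R)$ and $\Delta\le R\omega(R)$, and some run satisfies
\[
N(\eps)\ge\frac{R\omega(R)}{C\nu\eps^r\,\omega^{-1}(C\eps)^2}.
\]
\item[(b)] For every $\mu\in(0,1]$ there are a single function satisfying {\rm(A1)}, with a $\mu$-H\"older gradient, and a single run such that
\[
N(\eps)\ge\frac{c\,\eps^{-2/\mu-r}}{\nu\log^4(1/\eps)}\quad\text{for all sufficiently small }\eps.
\]
\item[(c)] There are a function satisfying {\rm(A1)} and {\rm(A2)} and a run with $\limsup_{n\to\infty}\|g_n\|=1$.
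\end{itemize}
\end{theorem}

\begin{proof}
(a) Apply Lemmas \ref{stage} and \ref{cut} with a modulus $\tilde\omega$. They give a function whose gradient has modulus $C_2\tilde\omega$, with $\Delta\le C_2R\tilde\omega(R)$ and $C_0\subset B(x_0,5R)$, where $C_2$ depends only on $r$. The chain, continued by arbitrary strong Wolfe steps, is a run with
\[
N(\eps)\ge\frac{cR\tilde\omega(R)}{\nu\eps^r\tilde\omega^{-1}(\eps)^2}.
\]
Now take $\tilde\omega=\omega/C_2$.

(b) Let $\omega(t)=t^\mu$. For $k\ge k_0$, with $k_0$ large, put
\[
\eps_k=2^{-k},\qquad R_k=k^{-2},\qquad o_k=(100/k)e_1.
\]
Start with an $\eps_{k_0}$-restart at $o_{k_0}$. Let stage $k$ be the chain of Lemma \ref{stage} for $(\eps_k,R_k)$, aimed at $o_{k+1}$ and followed by a jump to an $\eps_{k+1}$-restart. Stage $k$ starts within $R_k$ of $o_k$ and stays within $4R_k$ of it. Its drop, including that of the jump, is at most $CR_k\omega(R_k)$.

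For $k<l$ we have $\|o_k-o_l\|\ge25\sum_{j=k}^lR_j$. Points of stages $k$ and $l$ are therefore at a distance $t\ge\sum_{j=k}^lR_j$. Their values differ by at most $C\sum_{j=k}^lR_j\omega(R_j)\le Ct\omega(t)$, and their gradients have norm at most $C\eps_k\le C\omega(R_k)\le C\omega(t)$. So the whole infinite chain is $(\omega,C)$-compatible, and Lemma \ref{cut} with $R=1$ supplies $f$.

If $\eps_{k+1}<\eps\le\eps_k$, then all gradients up to the end of stage $k$ have norm at least $\eps$. Hence
\[
N(\eps)\ge cR_k^{1+\mu}/E(\eps_k)\ge c\nu^{-1}k^{-4}\eps_k^{-2/\mu-r},
\]
which gives (b).

(c) Let $\omega(t)=t$. For $k\ge k_0$ put $\eps_k=2^{-k^2}$ and
\[
A_k=-(1+2^{-k})e_1,\qquad M_k=2^{-k}e_1,\qquad B_k=(1+2^{-k})e_1.
\]
Round $k$ starts at an $\eps_k$-restart within $C_1\sqrt{\eps_k}$ of $A_k$ and has three parts.
\begin{enumerate}
\item Run an $(\eps_k,\sqrt{\eps_k})$-block with final direction $e_1$.
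\item Take a step of length $\|M_k-A_k\|$ with new gradient $e_2$. By \eqref{ch2}, the new direction is $-e_2+be_1$, where $0<1/b=O(\eps_k+\eps_k^r)$. This state has slope $O(1/b)$, unit direction $e_1+O(1/b)$ and $\|g^\perp\|\ge\frac12$.
\item Make a jump of length $1$ to an $\eps_{k+1}$-restart. Run an $(\eps_{k+1},\sqrt{\eps_{k+1}})$-block aimed at $A_{k+1}$, and jump to the $\eps_{k+1}$-restart that begins the next round.
\end{enumerate}
Every positive power of $\eps_k$ is $o(8^{-k})$. So, if $k_0$ is large, the points of the three parts lie within $8^{-k}$ of $A_k$, $M_k$ and $B_k$, respectively. The drop of round $k$ is at most $8^{-k}$, and so are the norms of all its gradients other than $e_2$.

Consider two points from different parts or different rounds, the earlier one being in round $k$. Their distance satisfies $t\ge2^{-k-2}$. Both points lie within $8^{-k}$ of the first coordinate axis, so, in either order,
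\[
|f_j-f_i|+|\la g_i,x_j-x_i\ra|\le C8^{-k}\le Ct^2.
\]
If exactly one of the two gradients is $e_2$, then $t\ge\frac12$ and $\|g_i-g_j\|\le4t$. Otherwise $\|g_i-g_j\|\le2\cdot8^{-k}\le Ct$. The chain is thus $(\omega,C)$-compatible, and Lemma \ref{cut} with $R=1$ supplies $f$. Each round contains a gradient of norm $1$, which proves (c).
\end{proof}

\begin{remark}
Any prescribed bound on $\Delta$ can be written as $R\omega(R)$. Part (a) therefore matches \eqref{main} as $\eps\to0$, up to a constant factor outside and a constant factor inside $\omega^{-1}$. For $\omega(t)=Lt^\mu$ the worst case is
\[
N(\eps)=\Theta\big(L^{2/\mu}\Delta\,\nu^{-1}\eps^{-2/\mu-r}\big).
\]
Here the worst case is taken over the functions and over the stepsizes that the algorithm admits. We make no claim about a particular line search routine, or about lower bounds for $m\le2$.
\end{remark}

\section{Application to compressed sensing}

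In \cite{SSGR} the method is applied to sparse recovery with a Huber penalty. Our results also cover penalties for which (A1) or (A2) fails. Let $A$ be a matrix with $m$ columns and a nontrivial kernel, let $\rho>0$, and consider
\[
f(x)=\tfrac12\|Ax-b\|^2+\rho\sum_{i=1}^m\psi(x^{(i)}),
\]
where $x^{(i)}$ is the $i$th coordinate of $x$.

For $\psi(t)=|t|^{1+\mu}$ with $0<\mu<1$, the gradient is not Lipschitz near any vector with a zero coordinate. It is $\mu$-H\"older on the bounded set $C_0$, so Theorem \ref{upper} gives $N(\eps)=O(\eps^{-2/\mu-r})$.

For the nonconvex penalty $\psi(t)=t^2/(1+t^2)$, the set $C_0$ is unbounded whenever $f(x_0)\ge\rho m+\frac12\min_x\|Ax-b\|^2$. The gradient is Lipschitz and $f\ge0$, so Theorem \ref{series} gives $\min_{k\le n}\|g_k\|=o(n^{-1/(2+r)})$ from every starting point.

\section{Conclusions}

We have replaced the qualitative convergence theorem of \cite{SSGR} by an iteration bound that holds under the standard Wolfe conditions and for any modulus of continuity of the gradient. The bound is attained in dimension three with level sets in a fixed ball, and its exponent cannot be lowered even for a single fixed function. In the Lipschitz case, the exponent $r$ of the modified secant condition costs exactly a factor of order $\eps^{-r}$ relative to the $\eps^{-2}$ bound of restarted CG methods. In that case the smaller of two consecutive gradient norms always tends to zero, although the full sequence need not.

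\end{document}
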